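\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\small

\title{\bf Norms of signed sums and a hitting theorem for random rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize Let $T\subseteq S^{n-1}$ have $e^{o(n)}$ points and Gaussian width $w\to\infty$, and fix $\gamma>0$. We prove that, with probability tending to $1$, a random rotation of $T$ meets any given Borel set of measure at least $\exp(-(\frac12-\gamma)w^2)$. Spherical caps show that $\frac12$ is optimal. For an arbitrary compact $T$ the same holds with a smaller absolute constant. As an application we show that, for every non-empty $S\subseteq\{-1,1\}^n$, a random orthonormal basis $x_1,\ldots,x_n$ satisfies
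$$\E\min_{\epsilon\in S}\|\epsilon_1x_1+\cdots+\epsilon_nx_n\|_\infty=\sqrt{2\log(n/k)}+O(1),\qquad k=\max\{1,\lceil w(S)^2/n\rceil\}.$$
Thus, for random bases, a lower bound of Chasapis and Skarmogiannis has the right order for each individual set of signs. We obtain a corresponding formula for all $1$-symmetric norms.
\end{abstract}

\section{Introduction}

For vectors $x_1,\ldots,x_n$ in the Euclidean unit ball of $\R^n$, a symmetric convex body $D$ and a non-empty set $S\subseteq\{-1,1\}^n$, consider the quantity
\begin{equation}\label{eq:min}\min_{\epsilon\in S}\|\epsilon_1x_1+\cdots+\epsilon_nx_n\|_D.\end{equation}
When $D=B_\infty^n$ and all signs are allowed, Banaszczyk \cite{Ban} bounded \eqref{eq:min} by $C\sqrt{\log n}$. The constant bound conjectured by Koml\'os was recently proved by Guo, Fang and Lu \cite{GFL} (see also \cite{KL}). Hajela \cite{Haj} had shown that no constant bound is possible if only $2^{o(n)}$ choices of signs are allowed. His estimate was strengthened in \cite{CS} as follows.

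\begin{theorem}[Chasapis--Skarmogiannis]\label{th:CS}
If $\frac1n<\delta<1$ and $S\subseteq\{-1,1\}^n$ has at most $2^{\delta n}$ elements, then some orthonormal basis satisfies $\|\sum_i\epsilon_ix_i\|_\infty\gr c\sqrt{\log(e/\delta)}$ for all $\epsilon\in S$.
\end{theorem}

In both works $x_i=Ue_i$, where $U$ is distributed according to the Haar probability measure $\nu_n$ on $O(n)$. Each sum $\sum_i\epsilon_ix_i=U\epsilon$ is then uniform on a sphere, and one combines a small ball estimate with the union bound over $S$. This argument, which is extended in \cite{CS} to every norm, sees only the cardinality of $S$. We ask for the actual value of \eqref{eq:min} for a \emph{given} $S$ and a random orthonormal basis. The relevant parameter turns out to be the following.

\begin{definition}
The Gaussian width of a non-empty compact set $T\subseteq\R^n$ is $w(T)=\E\max_{x\in T}\ip{g}{x}$, where $g$ is a standard Gaussian vector. For $S\subseteq\{-1,1\}^n$ we set
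$$k(S)=\max\{1,\lceil w(S)^2/n\rceil\}\in\{1,\ldots,n\}.$$
\end{definition}

Throughout, $c,C,C_1,\ldots$ are positive absolute constants and $\simeq$ means equivalence up to such constants.

\begin{theorem}\label{th:cube}
For every non-empty $S\subseteq\{-1,1\}^n$,
$$\Big|\,\E\min_{\epsilon\in S}\|U\epsilon\|_\infty-\sqrt{2\log(n/k(S))}\,\Big|\ls C.$$
If $|S|=2^{\delta n}\gr2$, then $\E\min_{\epsilon\in S}\|U\epsilon\|_\infty\simeq\sqrt{\log(e/\delta)}$.
\end{theorem}

So there is no set of signs for which a random basis gives a better order than Theorem \ref{th:CS}. The leading constant, however, depends on the geometry of $S$ (see Remark \ref{rem:examples}).

A similar formula holds for every $1$-symmetric norm, that is, every norm invariant under permutations and sign changes of the coordinates. Let $\xi$ be uniform on $\sqrt nS^{n-1}$ and let $\xi_1^*\gr\cdots\gr\xi_n^*$ be the moduli of its coordinates. We write $v^{(k)}$ for the vector obtained from $(\E\xi_i^*)_{i\ls n}$ by replacing the first $k$ coordinates by their average.

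\begin{theorem}\label{th:sym}
Let $S\subseteq\{-1,1\}^n$ be non-empty, $k=k(S)$ and $L=\log(en/k)$. For every $1$-symmetric norm $\|\cdot\|_D$,
$$\max\Big\{c,\,1-\frac{C}{\sqrt L}\Big\}\|v^{(k)}\|_D\ls\E\min_{\epsilon\in S}\|U\epsilon\|_D\ls\Big(1+\frac{C}{\sqrt L}\Big)\|v^{(k)}\|_D.$$
\end{theorem}

The lower bounds follow from a known argument of Schechtman \cite{Sch}. For the upper bounds one has to find, in a set with no structure, a point that $U$ sends into a set of very small measure. This is achieved by our main result, in which the target need not be convex or symmetric. We denote by $\sigma$ the uniform probability measure on $S^{n-1}$.

\begin{theorem}\label{th:main}
For every $\gamma\in(0,1)$ there exist $\delta,w_0>0$ with the following property. Let $T\subseteq S^{n-1}$ satisfy $|T|\ls e^{\delta n}$ and $w(T)\gr w_0$. If $A\subseteq S^{n-1}$ is a Borel set with $\sigma(A)\gr e^{-s^2/2}$, where $0\ls s\ls(1-\gamma)w(T)$, then
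$$\nu_n\big(\{U:U(T)\cap A=\emptyset\}\big)\ls\exp\Big(-\tfrac12\big((1-\gamma)w(T)-s\big)^2\Big).$$
\end{theorem}

In Hajela's range $|T|=2^{o(n)}$ this gives the exact threshold for \emph{every} $T$ with $w(T)\to\infty$: a set of measure $e^{-(1/2-\gamma)w(T)^2}$ is hit with probability tending to $1$, while a cap of measure $e^{-(1/2+\gamma)w(T)^2}$ is missed with probability tending to $1$ (Remark \ref{rem:caps}). In this sense caps are asymptotically the hardest sets to hit. The restriction on $|T|$ can be removed at the cost of the constant.

\begin{theorem}\label{th:general}
There are absolute constants $c_0,C_0>0$ such that, for every non-empty compact $T\subseteq S^{n-1}$ and every Borel set $A\subseteq S^{n-1}$,
$$\sigma(A)\cdot\nu_n\big(\{U:U(T)\cap A=\emptyset\}\big)\ls C_0e^{-c_0w(T)^2}.$$
\end{theorem}

The closest earlier results that we know of are these.
\begin{itemize}
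\item Neeman \cite{Nee}, extending results of Borell \cite{Bor} and of Isaksson and Mossel \cite{IM}, proved that if $G$ is a standard Gaussian matrix and the unit vectors in a finite set $T$ have \emph{non-negative} inner products, then half-spaces maximize $\Pp(G(T)\cap A=\emptyset)$ among sets of given Gaussian measure. Without the sign condition this fails, already for $T=\{\pm x\}$.
\item Klartag and Regev \cite{KR} showed that a random subspace of dimension $n/2$ samples accurately any set of measure at least $Ce^{-cn^{1/3}}$. Theorem \ref{th:general} gives the weaker conclusion of non-empty intersection down to measure $e^{-cn}$.
\item For a Gaussian matrix and $S=\{-1,1\}^n$, the $\ell_\infty$ problem is the symmetric binary perceptron of Aubin, Perkins and Zdeborov\'a \cite{APZ}. Their second moment calculation uses the explicit distribution of distances in the cube.
\end{itemize}

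To prove Theorem \ref{th:main} we run a Brownian motion on $O(n)$ and attach a martingale to each point of $T$. We split $T$ into cells of small diameter. Inside a cell the inner products are positive, and we use a variant of Neeman's argument. Between cells they may have either sign, and we use a weighted second moment estimate that requires no information on how they are distributed (Lemma \ref{lem:second}). These estimates are given in Section 2. Theorems \ref{th:main} and \ref{th:general} are proved in Section 3, and Theorems \ref{th:cube} and \ref{th:sym} in Section 4.

\section{Maxima of martingales indexed by points of the sphere}

We write $|\cdot|$ for the Euclidean norm, and $\phi,\Phi$ for the standard normal density and distribution function. We use Gaussian concentration freely, together with its consequence
\begin{equation}\label{eq:max}\E\max_{j\ls N}\big(F_j(g)-\E F_j(g)\big)\ls r\sqrt{2\log N}\end{equation}
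for $r$-Lipschitz functions $F_j$. For stochastic calculus we refer to \cite{RY}.

Let $(\Omega_t)_{0\ls t\ls\tau}$ be a skew-symmetric $n\times n$ matrix whose entries above the diagonal form a standard Brownian motion in some filtration. The covariation of $\ip{a}{d\Omega\,x}$ and $\ip{a'}{d\Omega\,y}$ is
\begin{equation}\label{eq:cov}\big(\ip{a}{a'}\ip{x}{y}-\ip{a}{y}\ip{a'}{x}\big)\,dt.\end{equation}

\begin{definition}
Let $T\subseteq S^{n-1}$ be finite. A family $(\alpha^x)_{x\in T}$ of predictable $\R^n$-valued processes is \emph{$\eta$-admissible} if, almost surely, $\int_0^\tau|\alpha^x_t|^2dt=1$ and
\begin{equation}\label{eq:adm}|\ip{\alpha_t^x}{y}|\ls\sqrt\eta\,|x-y|\,|\alpha_t^x|\qquad(x,y\in T,\ t\ls\tau).\end{equation}
In particular $\alpha_t^x\perp x$. We set $Z_t^x=\int_0^t\ip{\alpha^x}{d\Omega\,x}$.
\end{definition}

Most of this section is devoted to the next estimate.

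\begin{proposition}\label{prop:key}
For every $0<\gamma<\frac1{100}$ there exist $\eta,w_0>0$ such that, if $w=w(T)\gr w_0$, every $\eta$-admissible family satisfies
$$\Pp\Big(\max_{x\in T}Z_\tau^x\gr(1-10\gamma)w\Big)\gr e^{-\gamma^2w^2}.$$
\end{proposition}

\subsection{Three lemmas}

The first lemma is a standard change of variables; compare Eldan's proof of Borell's theorem \cite{Eld}.

\begin{lemma}\label{lem:rep}
Let $x\in S^{n-1}$, and let $M$ be a martingale with values in a compact subinterval of $(0,1)$ such that $dM=\ip{\psi}{d\Omega\,x}$ with $\psi\perp x$. Put
$$z=\Phi^{-1}(M),\qquad a=\frac{\psi}{\phi(z)},\qquad\kappa_t=\exp\Big(-\frac12\int_0^t|a|^2\Big),\qquad\alpha=\kappa a.$$
Then $\int_0^t|\alpha|^2=1-\kappa_t^2$ and $z_0+\int_0^t\ip{\alpha}{d\Omega\,x}=\kappa_tz_t$.
\end{lemma}

\begin{proof}
It\^o's formula gives $dz=\ip{a}{d\Omega\,x}+\frac12z|a|^2dt$, so $d(\kappa z)=\ip{\alpha}{d\Omega\,x}$. Also $d(\kappa^2)=-|\alpha|^2dt$.
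\end{proof}

Next comes the second moment estimate. Each index $j$ builds its own Gaussian vector $g^j$ from the noise, and is weighted by a soft indicator of the event that $j$ is the maximizer for $g^j$. For one vector these weights sum to $1$. Hence their products sum to $1$ for two vectors with any fixed correlation, and only few correlations have to be considered.

\begin{lemma}\label{lem:second}
Let $x_1,\ldots,x_N\in S^{n-1}$, $h_1,\ldots,h_N\in\R$ and $\beta\gr1$ satisfy
$$\E\max_j\big(h_j+\ip{g}{x_j}\big)\gr3+\beta^{-1}\log(2N),$$
and write $\|a\|_*=\max_j|\ip{a}{x_j}|$. Let $\zeta>0$, and let $\alpha^j\perp x_j$ be predictable processes such that, almost surely,
$$\kappa_j^2:=1-\int_0^\tau|\alpha^j|^2\gr0\qquad\text{and}\qquad\int_0^\tau\|\alpha^j\|_*^2\ls\zeta.$$
Then, with probability at least $(100\beta^2)^{-1}e^{-8\beta^2\zeta}$, there is an index $j$ for which
\begin{equation}\label{eq:survive}h_j+\int_0^\tau\ip{\alpha^j}{d\Omega\,x_j}\gr\kappa_j^2(h_j-1).\end{equation}
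\end{lemma}

\begin{proof}
Enlarge the probability space by independent Brownian motions $W$ in $\R$ and $W^1,\ldots,W^N$ in $\R^n$. Define $g_0^j=0$ and
$$dg^j=d\Omega^{\mathsf T}\alpha^j+\alpha^j\,dW\ \text{ on }[0,\tau],\qquad dg^j=\kappa_j\,dW^j\ \text{ on }[\tau,\tau+1].$$
By \eqref{eq:cov}, on $[0,\tau]$ the covariation matrix of $g^j$ and $g^l$ has density
\begin{equation}\label{eq:cross}\ip{\alpha^j}{\alpha^l}I_n+\alpha^j\otimes\alpha^l-\alpha^l\otimes\alpha^j.\end{equation}
In particular the bracket of $g^j$ is $q_j(t)I_n$, where $q_j(\tau)=1-\kappa_j^2$ and $q_j(\tau+1)=1$. Therefore $g_t^j=B^j_{q_j(t)}$ for a standard $n$-dimensional Brownian motion $B^j$. Let $\mathcal G_j$ be the event that
$$h_j+\ip{B^j_1}{x_j}\gr1\qquad\text{and}\qquad\ip{B_s^j-sB^j_1}{x_j}\gr-1\ \text{ for all }s\in[0,1].$$
On $\mathcal G_j$ we have $h_j+\ip{B_s^j}{x_j}\gr(1-s)(h_j-1)$. For $s=1-\kappa_j^2$ this is \eqref{eq:survive}, because $\alpha^j\perp x_j$. So it suffices to estimate $\Pp(\mathcal N>0)$, where
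$$\mathcal N=\sum_j\pi_j(g^j_{\tau+1})\mathbf 1_{\mathcal G_j},\qquad\pi_j(y)=\frac{e^{\beta(h_j+\ip{y}{x_j})}}{\sum_ie^{\beta(h_i+\ip{y}{x_i})}}.$$

The second condition in $\mathcal G_j$ concerns a Brownian bridge. It has probability $1-e^{-2}$ and is independent of $B_1^j$. Moreover, with probability at least $1-e^{-2}$ we have $\max_j(h_j+\ip{g}{x_j})\gr1+\beta^{-1}\log(2N)$. In that case the indices with $h_j+\ip{g}{x_j}<1$ carry at most half of the total weight $\sum_j\pi_j(g)=1$. It follows that
\begin{equation}\label{eq:first}\E\mathcal N\gr\tfrac12(1-e^{-2})^2\gr\tfrac13.\end{equation}

Now fix $j\neq l$. Let $\Sigma_t$ be the symmetric $2\times2$ matrix with diagonal entries $q_j(t),q_l(t)$ and off-diagonal entry $\rho_t=\int_0^{t\wedge\tau}\ip{\alpha^j}{\alpha^l}$. It increases in the positive semidefinite order. For a positive semidefinite $2\times2$ matrix $\Sigma$ set
$$\Lambda_{jl}(\Sigma,y,y')=\E\,\pi_j(y+G)\pi_l(y'+G'),\qquad(G,G')\sim N(0,\Sigma\otimes I_n).$$
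For $\rho$ in the grid $\beta^{-2}\mathbb Z\cap[-1,1]$, which has at most $3\beta^2$ points, let $\Sigma^\rho$ have diagonal entries $1+\beta^{-2}$ and off-diagonal entry $\rho$. Consider
$$\Lambda_t=\Lambda_{jl}(\Sigma^\rho-\Sigma_t,\,g_t^j,\,g_t^l),$$
stopped when $\Sigma^\rho-\Sigma_t$ first becomes singular. By It\^o's formula and the heat equation, its drift comes only from the last two terms of \eqref{eq:cross}. Since $|\ip{\nabla\pi_i}{a}|\ls2\beta\|a\|_*\pi_i$, the drift is at most $8\beta^2\|\alpha^j\|_*\|\alpha^l\|_*\Lambda_t$ on $[0,\tau]$, and it vanishes afterwards. Thus $\Lambda_t\exp(-8\beta^2\int_0^{t\wedge\tau}\|\alpha^j\|_*\|\alpha^l\|_*)$ is a bounded supermartingale, and
$$\E\Lambda_{\tau+1}\ls e^{8\beta^2\zeta}\Lambda_{jl}(\Sigma^\rho,0,0).$$

If $|\rho_{\tau+1}-\rho|<\beta^{-2}$, then $\Sigma^\rho-\Sigma_{\tau+1}$ is positive definite with diagonal entries $\beta^{-2}$, so the process was never stopped. For $G\sim N(0,\beta^{-2}I_n)$, Jensen's inequality gives
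$$\E\log\pi_j(y+G)=\log\pi_j(y)-\E\log\sum_i\pi_i(y)e^{\beta\ip{G}{x_i}}\gr\log\pi_j(y)-\tfrac12.$$
By Jensen's inequality again, $\Lambda_{\tau+1}\gr e^{-1}\pi_j(g_{\tau+1}^j)\pi_l(g_{\tau+1}^l)$ on the event $|\rho_{\tau+1}-\rho|<\beta^{-2}$. These events cover the probability space as $\rho$ runs over the grid. Hence
$$\E\,\pi_j(g_{\tau+1}^j)\pi_l(g_{\tau+1}^l)\ls e^{1+8\beta^2\zeta}\sum_\rho\Lambda_{jl}(\Sigma^\rho,0,0).$$
For each $\rho$ we have $\sum_{j,l}\Lambda_{jl}(\Sigma^\rho,0,0)=1$. The terms $j=l$ contribute at most $1$ to $\E\mathcal N^2$, so
$$\E\mathcal N^2\ls1+3\beta^2e^{1+8\beta^2\zeta}\ls10\beta^2e^{8\beta^2\zeta}.$$
The lemma follows from \eqref{eq:first} and the inequality $\Pp(\mathcal N>0)\gr(\E\mathcal N)^2/\E\mathcal N^2$.
\end{proof}

To choose the cells we use Talagrand's majorizing measure theorem \cite{Tal}: every finite $T\subseteq\R^n$ carries a probability measure $\mu$ such that
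$$\int_0^\infty\sqrt{\log(1/\mu(B(x,t)))}\,dt\ls Cw(T)\qquad\text{for all }x\in T,$$
where $B(x,t)$ is the closed Euclidean ball.

\begin{lemma}\label{lem:cells}
For every $0<\gamma<\frac1{100}$ there is $r_0>0$ such that the following holds. If $T\subseteq S^{n-1}$ is finite and $w=w(T)$ is large enough in terms of $\gamma$, then there are $r\in[r_0,\gamma^3]$, sets $T_1,\ldots,T_N\subseteq T$ and points $x_j\in T_j$ such that $T_j\subseteq B(x_j,r)$ and
$$\log N\ls\gamma^6w^2/r^2,\qquad\E\max_j\big(w(T_j)+\ip{g}{x_j}\big)\gr(1-\gamma)w.$$
\end{lemma}

\begin{proof}
Let $I=\lceil4C\gamma^{-3}\rceil$, with $C$ as above, and consider the radii $r=2^{-i}\gamma^3$, $0\ls i<I$. The intervals $(r/4,r/2)$ are disjoint. Hence, for each $x\in T$, one of these radii satisfies
$$r\sqrt{\log(1/\mu(B(x,r/2)))}\ls4Cw/I\ls\gamma^3w.$$
By \eqref{eq:max}, for one of the radii the set $T'$ of points satisfying this inequality has $w(T')\gr w-\sqrt{2\log I}$. Let $\{x_1,\ldots,x_N\}$ be a maximal subset of $T'$ with mutual distances greater than $r$, and put $T_j=T'\cap B(x_j,r)$. The balls $B(x_j,r/2)$ are disjoint, which gives the bound on $N$. The function $\max_{x\in T_j}\ip{g}{x-x_j}$ is $r$-Lipschitz and has mean $w(T_j)$. Therefore \eqref{eq:max} yields
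$$\E\max_j\big(w(T_j)+\ip{g}{x_j}\big)\gr w(T')-r\sqrt{2\log N}\gr(1-\gamma)w.\qedhere$$
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}

Take $r_0,r,T_j,x_j$ from Lemma \ref{lem:cells} and set
$$\eta=2^{-12}\gamma^6r_0^4,\qquad m=\gamma w,\qquad b=w-9m,\qquad H=2w/\sqrt\gamma.$$
We assume that $w$ is large in terms of $\gamma$, and we fix a number $\varsigma>0$ that is small in terms of $T$ and $\gamma$. It is enough to show that the event $\mathcal H=\{\max_xZ_\tau^x>b-1\}$ has probability at least $e^{-m^2}$. Define
$$z_t^x=\frac{Z_t^x-b}{\big(1+\varsigma^2-\int_0^t|\alpha^x|^2\big)^{1/2}},\qquad a_t^x=\frac{\alpha_t^x}{\big(1+\varsigma^2-\int_0^t|\alpha^x|^2\big)^{1/2}}.$$
Then $z_0^x\gr-b$ and $dz^x=\ip{a^x}{d\Omega\,x}+\frac12z^x|a^x|^2dt$. Outside $\mathcal H$ we have $z_\tau^x\ls-1/\varsigma$ for all $x$.

\paragraph{Step 1: a submartingale for each cell.}
Fix $j$. With $g_0$ and $(g_x)_{x\in T_j}$ independent standard normal variables, independent of $g$, put
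$$\Gamma_x=\sqrt{1-\gamma}\,\ip{g}{x}+\sqrt{\gamma-\varsigma^2}\,g_0+\varsigma g_x,\qquad J(z)=\Pp\Big(\max_{x\in T_j}(z_x+\Gamma_x)>m\Big),\quad z\in\R^{T_j}.$$
Up to the shift by $m$ and a change of variables, this is the function used in \cite{Nee}. It is smooth, and we denote its partial derivatives by subscripts. Let $R_{xy}=\E\Gamma_x\Gamma_y$, so that $R_{xx}=1$. Conditioning on $\Gamma_x$ gives
$$J_x(z)=\phi(m-z_x)\,\Pp\big(\Gamma_y-R_{xy}\Gamma_x\ls m-z_y-R_{xy}(m-z_x)\text{ for all }y\neq x\big).$$
The second factor decreases in each $z_y$, $y\neq x$, and is constant in the direction $(R_{xy})_y$. Therefore
\begin{equation}\label{eq:J}J_x\gr0,\qquad J_{xy}\ls0\ \ (x\neq y),\qquad\sum_yR_{xy}J_{xy}=(m-z_x)J_x.\end{equation}
Let $c_{xy}\,dt$ be the covariation of $z^x$ and $z^y$. For $x\neq y$ in $T_j$ we have $\ip{x}{y}>0$, so \eqref{eq:cov} and \eqref{eq:adm} give
$$c_{xy}\ls\big(\ip{x}{y}+\eta|x-y|^2\big)|a^x||a^y|\ls R_{xy}\frac{|a^x|^2+|a^y|^2}{2}.$$
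Here we used that $R_{xy}=\ip{x}{y}+\frac\gamma2|x-y|^2-\varsigma^2$ and that $\varsigma$ is small. By \eqref{eq:J}, the drift of $\mathcal J_t=J((z_t^x)_{x\in T_j})$ equals
\begin{equation}\label{eq:drift}\frac m2\sum_xJ_x|a^x|^2+\frac12\sum_{x\neq y}J_{xy}\Big(c_{xy}-R_{xy}\frac{|a^x|^2+|a^y|^2}2\Big)\gr\frac m2\sum_xJ_x|a^x|^2.\end{equation}

We record three more properties of $\mathcal J$. First, $|T|\Phi(-1/\varsigma)<e^{-w^2}$ for small $\varsigma$, so
\begin{equation}\label{eq:end}\mathcal J_\tau<e^{-w^2}\quad\text{outside }\mathcal H.\end{equation}
Second, if $\mathcal E$ is the event that defines $J(z)$, then $\sum_xJ_x=(\gamma-\varsigma^2)^{-1/2}\E(g_0\mathbf 1_{\mathcal E})$. Jensen's inequality gives $\E(g_0\,|\,\mathcal E)\ls\sqrt{2\log(1/\Pp(\mathcal E))}$. Thus the numbers $\lambda_x=J_x/J$ satisfy
\begin{equation}\label{eq:H}\sum_x\lambda_x\ls H\quad\text{whenever }J\gr e^{-w^2}.\end{equation}
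Third, $\max_x(\Gamma_x-\Gamma_{x_j})$ has mean at least $w(T_j)-m$, and each $\Gamma_x-\Gamma_{x_j}$ has variance at most $2r^2$. This maximum is therefore at least $w(T_j)-2m$, except with probability $e^{-m^2/(4r^2)}\ls e^{-w^2}$. With $d_j=\max\{0,\,b+3m-w(T_j)\}\ls w$ we obtain
\begin{equation}\label{eq:start}\mathcal J_0\gr\Pp(\Gamma_{x_j}>d_j)-e^{-w^2}\gr\tfrac12\Phi(-d_j).\end{equation}

If $d_j=0$ for some $j$, then \eqref{eq:drift}, \eqref{eq:end} and \eqref{eq:start} give $\frac14\ls\E\mathcal J_\tau\ls\Pp(\mathcal H)+e^{-w^2}$, and we are done. So assume that all $d_j$ are positive, and set $h_j=-d_j-3m=w(T_j)-w+3m$. Then $-w\ls h_j<0$, and
\begin{equation}\label{eq:h}e^{-w^2}<\Phi(h_j-1),\qquad\Phi(h_j)\ls e^{-9m^2/2}\Phi(-d_j)\ls e^{-2m^2}\mathcal J_0,\qquad\E\max_j\big(h_j+\ip{g}{x_j}\big)\gr2m.\end{equation}

\paragraph{Step 2: replacing a cell by its center.}
Still with $j$ fixed, evaluate $\lambda_x$ along the process and put
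$$\bar a=\sum_x\lambda_xa^x,\qquad q=\sum_x\lambda_x|a^x|^2,\qquad K_t=\int_0^tq.$$
The martingale part of $d\mathcal J/\mathcal J$ is $dX+dY$, where $X_0=Y_0=0$ and
$$dX=\ip{\bar a}{d\Omega\,x_j},\qquad dY=\sum_x\lambda_x\ip{a^x}{d\Omega\,(x-x_j)}.$$
Let $M=\Phi(h_j)\exp(X-\frac12\langle X\rangle)$. As long as $\mathcal J\gr e^{-w^2}$, \eqref{eq:H} gives $(\sum_x\lambda_x|a^x|)^2\ls Hq$, and hence
$$d\langle X\rangle\ls H\,dK,\qquad d\langle Y\rangle\ls r^2H\,dK.$$
Since $2rH\ls m/4$, during this time It\^o's formula, \eqref{eq:drift} and \eqref{eq:h} show that
\begin{equation}\label{eq:ratio}\log(\mathcal J/M)\gr2m^2+Y+\frac m2K-\langle X,Y\rangle-\frac12\langle Y\rangle\gr2m^2+Y+\frac m4K.\end{equation}
Let $\tau_j$ be the first time at which
$$\text{(a)}\ \ M=e^{-w^2}\qquad\text{or}\qquad\text{(b)}\ \ Y+\frac m8K=-m^2,$$
with $\tau_j=\tau$ if neither occurs. By \eqref{eq:ratio} and continuity, $\mathcal J$ cannot reach $e^{-w^2}$ on $[0,\tau_j]$. Thus $\log(\mathcal J/M)\gr m^2+\frac m8K$ on this whole interval. As $\mathcal J\ls1$, we conclude that
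\begin{equation}\label{eq:stopped}e^{-w^2}\ls M\ls e^{-m^2}\mathcal J\qquad\text{and}\qquad K\ls8w^2/m\qquad\text{on }[0,\tau_j].\end{equation}
If (b) holds at time $\tau_j$, then $-Y\gr m^2+\frac{m}{8r^2H}\langle Y\rangle$ at that time. By the exponential martingale inequality this has probability at most $\exp(-m^3/(4r^2H))$. Since $r\ls\gamma^3$,
\begin{equation}\label{eq:b}\Pp\big(\text{(b) holds at time }\tau_j\text{ for some }j\big)\ls\exp\Big(\Big(\gamma^6-\frac{\gamma^{7/2}}8\Big)\frac{w^2}{r^2}\Big)\ls e^{-w^2}.\end{equation}

\paragraph{Step 3: some cell survives.}
Write $M^j$ for the martingale $M$ of the $j$-th cell, stopped at $\tau_j$. We apply Lemma \ref{lem:rep} to $M^j$, with $x=x_j$ and $\psi=M^jP_{x_j^\perp}\bar a\,\mathbf 1_{[0,\tau_j]}$. This gives a process $\alpha^j\perp x_j$ and a random variable $\kappa_j\in(0,1]$ such that
\begin{equation}\label{eq:repj}\kappa_j^2=1-\int_0^\tau|\alpha^j|^2,\qquad h_j+\int_0^\tau\ip{\alpha^j}{d\Omega\,x_j}=\kappa_j\Phi^{-1}(M_\tau^j).\end{equation}
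By \eqref{eq:stopped} we have $M^j\ls e^{-m^2}\ls\Phi(-m)$, so $M^j/\phi(\Phi^{-1}(M^j))\ls1/m$ by Mills' inequality. Also, \eqref{eq:adm} implies
$$\|P_{x_j^\perp}\bar a\|_*\ls2\|\bar a\|_*\ls4\sqrt\eta\sum_x\lambda_x|a^x|\ls4\sqrt{\eta Hq}\qquad\text{on }[0,\tau_j].$$
Consequently
$$\int_0^\tau\|\alpha^j\|_*^2\ls\frac{16\eta H}{m^2}\cdot\frac{8w^2}m=256\,\eta\gamma^{-7/2}=:\zeta.$$
Take $\beta=w/r^2$. Then $8\beta^2\zeta\ls m^2/2$ and $3+\beta^{-1}\log(2N)\ls4+\gamma^6w\ls2m$. In view of \eqref{eq:h}, Lemma \ref{lem:second} applies. With probability at least
$$\frac{r_0^4}{100w^2}e^{-m^2/2}\gr2e^{-m^2},$$
some $j$ satisfies \eqref{eq:survive}. For this $j$, \eqref{eq:repj} gives $\Phi^{-1}(M_\tau^j)\gr\kappa_j(h_j-1)\gr h_j-1$. Hence $M_\tau^j>e^{-w^2}$, and (a) does not hold at time $\tau_j$.

Outside the event in \eqref{eq:b} we therefore have $\tau_j=\tau$. Then $\mathcal J_\tau>e^{-w^2}$ for this cell by \eqref{eq:stopped}, and $\mathcal H$ occurs by \eqref{eq:end}. So $\Pp(\mathcal H)\gr2e^{-m^2}-e^{-w^2}\gr e^{-m^2}$.\qed

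\subsection{From small to large probability}

Admissibility is a pathwise condition, so it is preserved by an absolutely continuous change of measure. This allows us to improve Proposition \ref{prop:key} by means of F\"ollmer's drift (see \cite{Leh}).

\begin{corollary}\label{cor:boost}
In the setting of Proposition \ref{prop:key}, assume that the filtration is generated by $\Omega$. If $s\in\R$, $u\gr0$ and $\Pp(\max_xZ_\tau^x\ls s)\gr e^{-u^2/2}$, then $s+u\gr(1-13\gamma)w$.
\end{corollary}

\begin{proof}
Let $\Q$ be $\Pp$ conditioned on $\{\max_xZ_\tau^x\ls s\}$, and identify skew-symmetric matrices with vectors in $\R^{n(n-1)/2}$. By martingale representation and Girsanov's theorem for absolutely continuous measures, there is a predictable process $v$ such that $\widetilde\Omega=\Omega-\int v\,dt$ is a $\Q$-Brownian motion and, $\Q$-almost surely,
$$\int_0^\tau\ip{v}{d\widetilde\Omega}+\frac{V^2}2=\log\frac{d\Q}{d\Pp}\ls\frac{u^2}2,\qquad\text{where }V=\Big(\int_0^\tau|v|^2\Big)^{1/2}.$$
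For $0<\lambda<1$ we have $\E_\Q\exp(-\lambda\int\ip{v}{d\widetilde\Omega}-\frac12\lambda^2V^2)\ls1$, and hence $\E_\Q e^{\lambda(1-\lambda)V^2/2}\ls e^{\lambda u^2/2}$. Put $p=u+3\gamma w$ and $\lambda=(p^2-u^2)/(2p^2)$. Markov's inequality gives
$$\Q(V\gr p)\ls\exp\Big(-\frac{(p^2-u^2)^2}{8p^2}\Big)\ls e^{-9\gamma^2w^2/8}<e^{-\gamma^2w^2}.$$
By the Cauchy--Schwarz inequality, $\int_0^\tau\ip{\alpha^x}{d\widetilde\Omega\,x}\ls Z_\tau^x+V\ls s+V$ for all $x$, $\Q$-almost surely. Applying Proposition \ref{prop:key} to $\widetilde\Omega$ we get $\Q(s+V\gr(1-10\gamma)w)\gr e^{-\gamma^2w^2}$. The two estimates together force $s+p\gr(1-10\gamma)w$.
\end{proof}

\section{Random rotations of a subset of the sphere}

\begin{proof}[Proof of Theorem \ref{th:main}]
It suffices to prove the theorem with $14\gamma$ in place of $\gamma$, for $\gamma<\frac1{100}$. Take $\eta$ from Proposition \ref{prop:key} and let $\delta=\eta/10$. Write $w=w(T)$, and let $e^{-u^2/2}$ be the probability that $U(T)\cap A=\emptyset$. We must show that $s+u\gr(1-14\gamma)w$, so we may assume that $u\ls w$. Note that $n\gr w^2$ is large and that $|T|\gr e^{w^2/2}$ by \eqref{eq:max}.

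Call a vector \emph{good for $x$} if it satisfies the inequality \eqref{eq:adm} for all $y\in T$. Since $|P_{x^\perp}y|\ls|x-y|$, the usual bound for caps shows that a uniformly distributed unit vector in $x^\perp$ fails to be good with probability at most
$$p_0=2|T|e^{-\eta(n-1)/2}.$$
By the choice of $\delta$ we have $16|T|^2p_0\ls1$. In particular, we may fix a good unit vector $e_x\perp x$ for each $x\in T$.

We have $\sigma(A)\gr2\Phi(-s)$. Approximating $\mathbf 1_A$ in $L_1(\sigma)$, we find a smooth $f:S^{n-1}\to(0,1)$ such that
$$\int f\,d\sigma>\Phi(-s)\qquad\text{and}\qquad\int\prod_{x\in T}(1-f(Ux))\,d\nu_n(U)\gr\tfrac34e^{-u^2/2}.$$
Let $(P_t)$ be the semigroup of Brownian motion on $S^{n-1}$, and choose $\tau_0$ so large that $P_{\tau_0}f\gr\Phi(-s)$ everywhere. Let $U_0$ be Haar distributed and independent of $\Omega$, and let
$$dU=U\,d\Omega-\tfrac{n-1}2U\,dt.$$
Then every $U_t$ is Haar distributed, and $U_tx$ is a spherical Brownian motion. Hence $M_t^x=P_{\tau_0-t}f(U_tx)$ is a martingale, with
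$$dM^x=\ip{U_t^{\mathsf T}\nabla P_{\tau_0-t}f(U_tx)}{d\Omega\,x},$$
where $\nabla$ is the spherical gradient. Lemma \ref{lem:rep} provides $\alpha^x$ and $\kappa^x$ on $[0,\tau_0]$.

Put $\tau=\tau_0+|T|$, divide $(\tau_0,\tau]$ into unit intervals, and assign one of them to each $x\in T$. Let $\alpha^x=\kappa_{\tau_0}^xe_x$ on the interval of $x$, and $\alpha^x=0$ on the others. Then $\int_0^\tau|\alpha^x|^2=1$ and
$$Z_\tau^x:=\int_0^\tau\ip{\alpha^x}{d\Omega\,x}\ls s+\kappa_{\tau_0}^x\big(\Phi^{-1}(f(U_{\tau_0}x))+g_x\big),$$
where the $g_x$ are independent standard normal variables, independent of the past at time $\tau_0$. Therefore
\begin{equation}\label{eq:miss}\Pp\big(\max_xZ_\tau^x\ls s\big)\gr\E\prod_{x\in T}\big(1-f(U_{\tau_0}x)\big)\gr\tfrac34e^{-u^2/2}.\end{equation}

It remains to enforce \eqref{eq:adm}. If $O\in O(n)$ fixes $x$, then $(U_tO)_t$ has the same law as $(U_t)_t$, and this substitution turns $\alpha_t^x$ into $O^{\mathsf T}\alpha_t^x$ for $t\ls\tau_0$. Thus, conditionally on its length, $\alpha_t^x$ is uniform on a sphere of $x^\perp$. It follows that
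$$\E\int_0^\tau|\alpha_t^x|^2\,\mathbf 1_{\{\alpha_t^x\text{ is not good for }x\}}\,dt\ls p_0.$$
Whenever $\alpha_t^x$ is not good for $x$, replace it by $|\alpha_t^x|e_x$. The new family is $\eta$-admissible, and by It\^o's isometry each $Z_\tau^x$ changes by a random variable with second moment at most $4p_0$. The probability that some $Z_\tau^x$ changes by more than $1$ is at most
$$4|T|p_0\ls\frac1{4|T|}\ls\tfrac14e^{-u^2/2}.$$
By \eqref{eq:miss}, the new family satisfies
$$\Pp\big(\max_xZ_\tau^x\ls s+1\big)\gr\tfrac12e^{-u^2/2}\gr e^{-(u+2)^2/2}.$$
The same holds conditionally on some value of $U_0$, and for that value the family is predictable in the filtration of $\Omega$. Corollary \ref{cor:boost} gives $s+u+3\gr(1-13\gamma)w$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
Let $\delta,w_0$ correspond to $\gamma=\frac12$ in Theorem \ref{th:main}. By choosing $C_0$ large we may assume that $w=w(T)$, and hence $n$, exceeds any given absolute constant. Let $r=w/(2\sqrt n)$, and let $T'$ be a maximal $r$-separated subset of $T$. Then $w(T')\gr w-r\sqrt n=w/2$. If $|T'|>e^{\delta n}$, we keep only $\lfloor e^{\delta n}\rfloor$ of its points. By Sudakov's inequality, the remaining set has width at least $cr\sqrt{\delta n}$.

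In either case we obtain a subset of $T$ with at most $e^{\delta n}$ points and width at least $c_1w\gr w_0$. Write $\sigma(A)=e^{-s^2/2}$ and $\nu_n(U(T)\cap A=\emptyset)=e^{-u^2/2}$. Theorem \ref{th:main} gives $s+u\gr c_1w/2$, and so $s^2+u^2\gr c_1^2w^2/8$.
\end{proof}

\begin{remark}\label{rem:caps}
Suppose that $|T|=e^{o(n)}$ and $w=w(T)\to\infty$; then $w=o(\sqrt n)$. The cap $A=\{\theta:\theta_1\gr(1+\gamma)w/\sqrt n\}$ has measure $\exp(-\frac12(1+\gamma+o(1))^2w^2)$. It meets $U(T)$ exactly when $\max_{x\in T}\ip{U^{\mathsf T}e_1}{x}\gr(1+\gamma)w/\sqrt n$. This maximum is a $1$-Lipschitz function of $U^{\mathsf T}e_1$ with mean $w/\E|g|$, so by concentration on the sphere the probability tends to $0$. Hence the threshold in Theorem \ref{th:main} cannot be improved for any such $T$. Our argument does not identify the exact threshold for sets of exponential size.
\end{remark}

\section{Signed sums of a random orthonormal basis}

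The following lemma is proved by the argument of \cite{Sch}.

\begin{lemma}\label{lem:sch}
If $n\gr3$ and $F:\R^n\to\R$ is $b$-Lipschitz, then
$$\E\max_{\epsilon\in S}F(U\epsilon)\ls\E F(\xi)+Cb\sqrt{k(S)}.$$
\end{lemma}

\begin{proof}
Given $U(\epsilon+\epsilon')$, the vector $U(\epsilon-\epsilon')$ is uniform on a sphere in a subspace of dimension at least $n-1$, and $F(U\epsilon)-F(U\epsilon')$ is an odd $b$-Lipschitz function of it. Hence
$$\|F(U\epsilon)-F(U\epsilon')\|_{\psi_2}\ls Cb|\epsilon-\epsilon'|/\sqrt n.$$
By Talagrand's comparison theorem \cite{Tal}, a centered process on $S$ whose increments have $\psi_2$-norm at most $|\epsilon-\epsilon'|$ has expected maximum at most $Cw(S)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sym}]
We may assume that $n$ is larger than a suitable absolute constant. Let $f_j(y)$ be the average of the $j$ largest moduli of the coordinates of $y$, and let $\mu_j=\E f_j(\xi)$. The function $f_j$ is $j^{-1/2}$-Lipschitz, and $v=v^{(k)}$ satisfies $f_j(v)=\mu_{\max\{j,k\}}$. By Ky Fan's dominance principle, if $f_j(y)\ls f_j(y')$ for all $j$ then $\|y\|_D\ls\|y'\|_D$. We shall use the standard estimates
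\begin{equation}\label{eq:mu}\big|\mu_j-\sqrt{2\log(n/j)}\big|\ls C,\qquad\mu_j\simeq\sqrt{\log(en/j)}.\end{equation}
To check them, note that $\mu_j=(1+O(1/n))\E f_j(g)$. For the upper bound use $f_j(g)\ls t+\frac1j\sum_i(|g_i|-t)_+$ with $t=\sqrt{2\log(n/j)}$. For the lower bound take the largest modulus in each of $j$ disjoint blocks of length $\lfloor n/j\rfloor$.

Define $\Delta_k(y)=\max_{j\gr k}|f_j(y)/\mu_j-1|$. For $j\gr k$ we have $L\ls2\sqrt{j/k}\,\log(en/j)$, and so $j\mu_j^2\gr cL\sqrt{jk}$. Thus $\Delta_k$ is $C/\sqrt{kL}$-Lipschitz, and concentration on the sphere gives
\begin{equation}\label{eq:Delta}\Pp\big(\Delta_k(\xi)>t/\sqrt L\big)\ls C\sum_{j\gr k}e^{-ct^2\sqrt{jk}}\ls C'e^{-ct^2k}\qquad(t\gr1).\end{equation}

\emph{Lower bound.} By \eqref{eq:Delta} and Lemma \ref{lem:sch}, $\E\max_{\epsilon\in S}\Delta_k(U\epsilon)\ls C/\sqrt L$. Since $f_j\gr f_k$ for $j<k$, the dominance principle gives $\|y\|_D\gr(1-\Delta_k(y))\|v\|_D$. This proves the bound with the factor $1-C/\sqrt L$.

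The bound with the factor $c$ now needs proof only for bounded $L$. In that case $\mu_k\ls C$, so $\|y\|_D\gr cf_n(y)\|v\|_D$. Comparing volumes, we have $\sigma(S^{n-1}\cap tB_1^n)\ls t^n|B_1^n|/|B_2^n|$, and hence $\Pp(f_n(\xi)\ls c)\ls4^{-n}$ for a suitable $c$. The union bound over $\{-1,1\}^n$ finishes this case.

\emph{Upper bound.} For every $y$ we have
\begin{equation}\label{eq:single}\|y\|_D\ls(1+\Delta_1(y))\frac{\mu_1}{\mu_k}\|v\|_D,\qquad\text{where}\quad\frac{\mu_1}{\mu_k}\ls1+\frac C{\sqrt L}+\frac{C\log k}L\end{equation}
by \eqref{eq:mu}. Also $\E\Delta_1(\xi)^2\ls C/\log(en)\ls C/L$, by \eqref{eq:Delta} with $1$ in place of $k$. If $k\ls L$, the result follows by applying \eqref{eq:single} to $U\epsilon$ for a single $\epsilon\in S$.

Assume that $k>L$, and let $c_0$ be as in Theorem \ref{th:general}. If $t=\sqrt{2L}+C_1$ with $C_1$ large enough, then
$$\Pp(\|g\|_\infty\ls t)\gr\exp(-2ne^{-t^2/2})\gr e^{-c_0k/2}.$$
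Conditionally on this event the coordinates of $g$ are independent, with second moment at least $1-C/t^2$ and fourth moment at most $3$. By Chebyshev's inequality, $|g|^2/n\gr1-C/t^2-C/\sqrt n$ with conditional probability at least $\frac12$. Since $\xi$ has the law of $\sqrt ng/|g|$, we get from \eqref{eq:mu} that
$$\Pp(\|\xi\|_\infty\ls\mu_k+C_2)\gr\tfrac12e^{-c_0k/2}.$$
Together with \eqref{eq:Delta}, this shows that for $C_3$ large enough the set
$$A=\big\{\theta\in S^{n-1}:\|\sqrt n\theta\|_\infty\ls\mu_k+C_2,\ \Delta_k(\sqrt n\theta)\ls C_3/\sqrt L\big\}$$
has measure at least $\frac14e^{-c_0k/2}$. By the dominance principle, $\|\sqrt n\theta\|_D\ls(1+C/\sqrt L)\|v\|_D$ for all $\theta\in A$.

Now apply Theorem \ref{th:general} to $T=S/\sqrt n$, for which $w(T)^2\gr k-1$. It shows that $U(T)$ meets $A$ outside an event of probability at most $Ce^{-c_0k/2}$. By \eqref{eq:single} and the Cauchy--Schwarz inequality, this event contributes at most
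$$Cke^{-c_0k/4}\|v\|_D\ls\frac{C'}{\sqrt L}\|v\|_D$$
to the expectation. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cube}]
We have $\|v^{(k)}\|_\infty=\mu_k$. So Theorem \ref{th:sym} and \eqref{eq:mu} give the first assertion, and also show that the expectation is equivalent to $\sqrt L$.

Let $|S|=2^{\delta n}\gr2$. By \eqref{eq:max}, $k\ls1+2\log|S|\ls3\delta n$. Let $d$ be the largest size of a set of coordinates on which $S$ takes all sign patterns. Jensen's inequality gives $w(S)\gr\sqrt{2/\pi}\,d$. The Sauer--Shelah lemma gives $2^{\delta n}\ls(en/d)^d$, whence $d\gr c\delta n/\log(e/\delta)$. Therefore
\begin{equation}\label{eq:k}\frac{c\delta^2}{\log^2(e/\delta)}\ls\frac kn\ls3\delta,\end{equation}
and $L\simeq\log(e/\delta)$.
\end{proof}

\begin{remark}\label{rem:examples}
By \eqref{eq:k}, every $S$ with $|S|=2^{\delta n}\gr2$ satisfies
$$\sqrt{2\log(1/\delta)}-C\ls\E\min_{\epsilon\in S}\|U\epsilon\|_\infty\ls2\sqrt{\log(1/\delta)}+C.$$
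Both ends are attained up to an additive constant. The sign vectors that are constant on each of $\delta n$ equal blocks have $k\simeq\delta n$. A subcube with $\delta n$ free coordinates has $k\simeq\delta^2n$, provided that $\delta\gr n^{-1/2}$.
\end{remark}

\footnotesize
\noindent{\bf Keywords:} signed sums, random rotations, Gaussian width, small ball probability, noise stability.

\noindent{\bf MSC:} Primary 52A23; Secondary 46B06, 60D05, 60G44.

\end{document}
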